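# Dimension-Free Comparison of Policies in Average-Reward MDPs via Stationary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized linear programming methods for average-reward reinforcement learning are analyzed through two constants. One is a bound $\tau$ on how much the stationary distribution varies with the policy. The other is a bound on the mixing time of every policy. We show that the first constant limits how much policies can differ in speed, with at most logarithmic dependence on the size of the state space. The relaxation times of any two policies agree within a factor $O(\tau\log 2\tau)$, whatever the number of states. When stationary distributions are nearly uniform, the largest spans of differential values agree within a factor of order $\tau\big(1+\log|\mathcal S|/\log\frac{2\tau}{\tau-1}\big)$ for $|\mathcal S|\ge4\tau$. In the same setting, if one policy mixes in $t$ steps, every lazy policy mixes in $O(\tau^2t^2+\tau t\log|\mathcal S|)$ steps. We give matching examples for the three comparisons. Reversibility is not assumed, and no relation between individual transition probabilities is required.

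## 1 Introduction

In average-reward reinforcement learning, an agent or a team of agents selects a policy in a Markov decision process (MDP) and is paid according to the long-run behavior of the resulting Markov chain. Guarantees for this problem depend on where that chain settles and on how fast it gets there.

Koppel, Bedi, Ganguly and Aggarwal (2021), following Wang (2017), assign one hypothesis to each feature in their study of decentralized learning. Their Assumption 3 keeps every stationary distribution within a factor $\sqrt\tau$ of uniform. Their Assumption 4 bounds the mixing time of every policy by $t_{\rm mix}$. Their algorithm takes both constants as inputs, and their stated sample complexity is proportional to $\tau^2t_{\rm mix}^2$.

We ask how much of the second hypothesis is already contained in the first. *If all policies have nearly the same stationary distribution, how different can their speeds be?*

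For two unrelated chains, a common stationary distribution says nothing about speed. The policies of an MDP, however, can be spliced together state by state, and the hypothesis applies to every splice. We show that this forces their speeds to be comparable. The main issue is the dependence on the state space, since a loss proportional to $|\mathcal S|$ would be of little use for the joint state space of a team. We find no such dependence for relaxation times, and an unavoidable logarithm for worst-case quantities.

| Reference | Hypothesis | Guarantee, up to absolute constants |
|---|---|---|
| Arda and Eryilmaz (2026) | all policies ergodic | $\sup_\pi t_{\rm mix}(\pi)<\infty$ |
| Chatterjee (2023) | one lazy chain | $t_{\rm mix}\le t_{\rm rel}^2\Lambda$ |
| **Lemma 5** | one lazy chain | $t_{\rm mix}\le t_{\rm rel}^2+t_{\rm rel}\Lambda$ |
| **Theorem 1** | ratio $\tau$ | $t_{\rm rel}(\pi)\le\tau\log(2\tau)\,t_{\rm rel}(\pi')$ |
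| **Theorem 2** | ratio $\tau$ | $t_{\rm sp}(\pi)\le\tau\big(1+\Lambda/\log\frac{2\tau}{\tau-1}\big)t_{\rm sp}(\pi')$ |
| **Theorem 3** | ratio $\tau$, $\pi$ lazy | $t_{\rm mix}(\pi)\le\tau^2t_{\rm mix}(\pi')^2+\tau\Lambda\,t_{\rm mix}(\pi')$ |

*Table 1: The policies $\pi,\pi'$ are arbitrary, and $\Lambda$ is the logarithm of the inverse of the least stationary probability. The three time scales are defined in Sec. 2.*

Our contributions are as follows.

(i) We turn information on stationary distributions into decay estimates for the level sets of value functions (Sec. 3).

(ii) We prove the three comparison theorems of Table 1, and improve Chatterjee's bound for a single chain along the way (Sec. 4).

(iii) We determine, up to logarithms, the sample complexity of policy optimization in terms of $\tau$ and the mixing time of the *fastest* policy (Sec. 4.3).

(iv) We construct MDPs that attain the comparison bounds (Sec. 5).

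**Additional Context.** Later work removed $\tau$ from the sample complexity and replaced $t_{\rm mix}$ by the span of the optimal differential value (Jin and Sidford, 2021; Zurek and Chen, 2024). Zurek and Chen (2026) order several such parameters and bound them by the mixing time of the slowest policy. Our inequalities bound the slowest policy by the fastest. Stationary ratios and mixing times still appear as separate constants in recent policy optimization theory (Arda and Eryilmaz, 2026). We know of no earlier comparison of policies whose loss depends on $\tau$ alone, or on $\tau$ and $\log|\mathcal S|$.

Classical comparison of Markov chains routes the edges of one chain through another (Diaconis and Saloff-Coste, 1993; Dyer et al., 2006). Perturbation theory deduces stability of the stationary distribution from fast mixing (Mitrophanov, 2005), whereas we start from stability. Ding and Peres (2013) showed that bounded changes of edge weights can alter mixing times by an unbounded factor.

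Our proofs borrow several ideas. Following the policy with the larger value function is known as policy switching (Chang et al., 2004). The iteration over level sets is in the style of De Giorgi and Stampacchia. Lemma 3 is a pointwise relative of the hitting-time characterizations of Oliveira (2012), Peres and Sousi (2015) and especially Hermon (2023). Two of our examples build on the winning streak chain and its reversal (Levin and Peres, 2017). No theorem of Koppel et al. is used.

## 2 Problem Formulation

Consider an MDP with finite state space $\mathcal S$, $|\mathcal S|\ge2$, and finite (joint) action space $\mathcal A$. A stationary, possibly randomized, policy $\pi$ has transition matrix $P^\pi$, stationary distribution $\xi^\pi$, and generator $L^\pi=I-P^\pi$. We write $\xi f=\sum_s\xi(s)f(s)$ and $\operatorname{sp}(f)=\max f-\min f$. The letters $C,c$ denote positive absolute constants.

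**Assumption 1** (Bounded stationary ratio). Every $P^\pi$ is irreducible, and there is $\tau>1$ with $\xi^\pi(s)\le\tau\,\xi^{\pi'}(s)$ for all $\pi,\pi',s$.

This is implied by the near-uniformity hypothesis of Koppel et al.,

$$\frac1{\sqrt\tau|\mathcal S|}\le\xi^\pi(s)\le\frac{\sqrt\tau}{|\mathcal S|}\qquad\text{for all }\pi,s.\tag{U}$$

Let $\Lambda=\log(1/\inf_{\pi,s}\xi^\pi(s))$. Under (U), $\Lambda\le\log(\sqrt\tau|\mathcal S|)$. We study three time scales:

$$\begin{aligned}
t_{\rm rel}(\pi)&=\max\big\{\|h-\xi^\pi h\|_{L^2(\xi^\pi)}:\ \|L^\pi h\|_{L^2(\xi^\pi)}\le1\big\},\\
t_{\rm sp}(\pi)&=\max\big\{\operatorname{sp}(h):\ \operatorname{sp}(L^\pi h)\le1\big\},\\
t_{\rm mix}(\pi)&=\min\big\{t\ge1:\ \max_s\|(P^\pi)^t(s,\cdot)-\xi^\pi\|_{TV}\le1/4\big\}.
\end{aligned}$$

The first is the relaxation time of Chatterjee (2023). It governs the convergence of empirical averages, and for reversible chains it is the inverse spectral gap.

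For the second, recall that the Poisson equation $L^\pi h=r-\xi^\pi r$ is solvable for every $r$, and its solution is the differential value of the reward $r$. Thus $t_{\rm sp}(\pi)$ is the largest span of a differential value over rewards in $[0,1]$. It is the quantity that sets the radius of the value domain in primal-dual methods.

Since $L^\pi$ at most doubles norms and spans, $t_{\rm rel},t_{\rm sp}\ge1/2$. Moreover,

$$t_{\rm sp}(\pi)\le2\,t_{\rm mix}(\pi).\tag{1}$$

Indeed, for $t=t_{\rm mix}(\pi)$ we have $h=\sum_{j<t}(P^\pi)^jL^\pi h+(P^\pi)^th$, and the last term has span at most $\operatorname{sp}(h)/2$.

A policy is *lazy* if $P^\pi(s,s)\ge1/2$ for all $s$. Replacing every kernel $P$ by $(I+P)/2$ makes all policies lazy and preserves their stationary distributions.

From now on, fix two policies $\pi,\pi'$. We write $P,L,\xi,\mathbb E_s$ for the objects of $\pi$, and $P',L',\xi',\mathbb E'_s$ for those of $\pi'$. The hitting time of a set $E$ is $T_E=\min\{j\ge0:X_j\in E\}$.

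## 3 Hybrid Policy Method

For $B\subseteq\mathcal S$, the *hybrid* $\pi_B$ follows $\pi$ on $B$ and $\pi'$ elsewhere. Denote its stationary distribution by $\xi_B$, so that $\xi_{\mathcal S}=\xi$ and $\xi_\emptyset=\xi'$.

Theorems 1–3 use Assumption 1 only for these hybrids. They are therefore comparison theorems for any two Markov chains whose row-wise splices have comparable stationary distributions. Hybrids of product policies are product policies, so the argument also stays within the policy class of a decentralized team.

**Lemma 1.** Let $h,h':\mathcal S\to\mathbb R$ and $\{h>h'\}\subseteq B\subseteq\{h\ge h'\}$. Then

$$\xi_B\big(\mathbf 1_B\,Lh+\mathbf 1_{B^c}\,L'h'\big)\ge0.$$

See Appendix A for proof. We apply this to a function $h$ that decreases slowly under $\pi$. If $\pi'$ is fast, a hybrid can use $\pi'$ to reach the high values of $h$, and then use $\pi$ to linger there. Assumption 1 limits how much stationary mass can be moved in this way, which gives the next lemma.

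**Lemma 2.** Let Assumption 1 hold, and put $K=t_{\rm sp}(\pi')$. Suppose $Lh\le1$ everywhere, and let $k\in\mathbb R$ and $\lambda>0$.

(i) For every $A\subseteq\mathcal S$,
$$\xi_A(h\le k)\cdot\xi'(h\ge k+\lambda K)\le\tau/\lambda.$$

(ii) If $\xi_A(h>k)\le1/2$ for every $A\subseteq\mathcal S$, then
$$\xi'\big(h\ge k+(2+\lambda)K\big)\le\frac{4(\tau-1)}{\lambda}\,\xi'(h>k).$$

See Appendix B for proof.

## 4 Comparison Analysis

Assumption 1 is in force throughout this section, except in Lemmas 3 and 5, which concern a single chain.

### 4.1 Relaxation Times

A long relaxation time is witnessed by two sets that cannot both be reached quickly from any one state.

**Lemma 3.** For every irreducible chain there are nonempty sets $E,F$ such that
$$\xi(E)\,\mathbb E_sT_E+\xi(F)\,\mathbb E_sT_F\ge c\,t_{\rm rel}\qquad\text{for all }s\in\mathcal S.$$

On the other hand, $\pi$ reaches any given set quickly from most states, where "most" is measured by $\xi'$.

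**Lemma 4.** Let $E\ne\emptyset$ and $\Delta>0$. If $\xi'\{s:\mathbb E_sT_E\ge\Delta\}>1/3$, then
$$\xi(E)\,\Delta\le C\tau\min\big\{\log(2\tau)\,t_{\rm rel}(\pi'),\ t_{\rm sp}(\pi')\big\}.$$

See Appendices C and D for proofs. Together they give our dimension-free comparison.

**Theorem 1.** For all policies $\pi,\pi'$,
$$t_{\rm rel}(\pi)\le C\tau\log(2\tau)\,t_{\rm rel}(\pi')\qquad\text{and}\qquad t_{\rm rel}(\pi)\le C\tau\,t_{\rm sp}(\pi').$$

See Appendix D for proof. In a family of MDPs with bounded $\tau$, a bounded relaxation time for one policy therefore implies a bounded relaxation time for all.

### 4.2 Spans and Mixing Times

**Theorem 2.** For all policies $\pi,\pi'$,
$$t_{\rm sp}(\pi)\le28\,\tau\left(1+\frac{\Lambda}{\log\frac{2\tau}{\tau-1}}\right)t_{\rm sp}(\pi').$$

See Appendix E for proof.

A comparison of mixing times needs some aperiodicity. On two states, let one action switch the state with probability $1/2$ and another with probability $1$. Then $\tau=2$, one policy mixes in a single step, and another never mixes.

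For lazy chains, Chatterjee (2023, Theorem 1.4) gives $t_{\rm mix}=O\big(t_{\rm rel}^2\log(1/\min_s\xi(s))\big)$. We need a version in which the square and the logarithm are separated.

**Lemma 5.** Every lazy irreducible chain satisfies
$$t_{\rm mix}\le C\Big(t_{\rm rel}^2+t_{\rm rel}\log\frac1{\min_s\xi(s)}\Big).$$

**Theorem 3.** If $\pi$ is lazy and $t=t_{\rm mix}(\pi')$, then
$$t_{\rm mix}(\pi)\le C\big(\tau^2t^2+\tau t\Lambda\big).$$

See Appendix F for both proofs.

### 4.3 From Comparison to Sample Complexity

Suppose rewards are known and lie in $[0,1]$, and transitions are sampled from a generative model. The optimal differential value $v^*$ solves the Poisson equation of an optimal policy. Theorem 2 and (1) thus give

$$\operatorname{sp}(v^*)\le C\tau\Lambda\,t_{\rm mix}(\pi')\qquad\text{for every policy }\pi'.\tag{2}$$

Under (U), the value domain of a primal-dual method can therefore be sized from $\tau$, $|\mathcal S|$ and one chain. That chain may be the one in which all agents act uniformly at random.

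**Theorem 4.** Consider MDPs that satisfy Assumption 1 and have some policy with mixing time at most $t$, an integer.

(i) Given $\tau,t,\Lambda$, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from $\widetilde O(\tau t\Lambda|\mathcal S||\mathcal A|/\epsilon^2)$ samples.

(ii) Let $\tau\ge12$, $t\ge4$, $|\mathcal A|\ge9$ and $\epsilon\le1/36$. Any algorithm that succeeds with probability $2/3$ on all such MDPs with $\Lambda\le\log(\tau|\mathcal S|)$ needs a sample budget of $\Omega(\tau t|\mathcal S||\mathcal A|/\epsilon^2)$.

See Appendix G for proof. Part (i) combines (2) with a known algorithm, and part (ii) is a standard bandit argument in the manner of Jin and Sidford (2021).

## 5 Extremal Instances

**Theorem 5.** There are two-action MDPs with policies $\pi,\pi'$ as follows.

(i) For every $\tau\ge8$, one satisfying Assumption 1 with
$$t_{\rm rel}(\pi)\ge c\,\tau\log\tau\cdot t_{\rm rel}(\pi').$$

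(ii) For every $\tau>1$ and $|\mathcal S|\ge4\tau$, one satisfying (U) with
$$t_{\rm sp}(\pi)\ge c\,\tau\left(1+\frac{\log|\mathcal S|}{\log\frac{2\tau}{\tau-1}}\right)t_{\rm sp}(\pi').$$

(iii) For every $\tau\ge4$, $|\mathcal S|\ge4\tau$ and integer $t\ge1$, a lazy one satisfying (U) with $t_{\rm mix}(\pi')\le3t$ and $t_{\rm mix}(\pi)\ge c\,\tau t\log|\mathcal S|$.

(iv) For every $\tau\ge128$ and integer $t\ge1$, a lazy one satisfying Assumption 1 with $\Lambda\le C\log(\tau t)$, $t_{\rm mix}(\pi')\le Ct$ and $t_{\rm mix}(\pi)\ge c\,\tau^2t^2$.

See Appendix H for proof.

Part (i) shows that the factor $\log\tau$ in Theorem 1 is necessary. Under (U) with $|\mathcal S|\ge4\tau$ we have $\Lambda\le\frac32\log|\mathcal S|$, so part (ii) matches Theorem 2 for all $\tau>1$, including $\tau\downarrow1$. In particular, stationary distributions that agree within one percent still allow spans to differ by order $\log|\mathcal S|$, and by no more. Parts (iii) and (iv) show that neither term of Theorem 3 can be reduced.

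## 6 Conclusions

We showed that a bound on the variation of stationary distributions ties the speeds of all policies together, and we found the exact order of the loss for three time scales. For bounded $\tau$ under (U), the fastest policy determines every relaxation time up to a constant, and every $t_{\rm sp}(\pi)$ up to a factor $\log|\mathcal S|$.

Two refinements remain open. The instances in Theorem 4(ii) and Theorem 5(i), (iv) satisfy Assumption 1, and we do not know whether those dependences on $\tau$ improve under (U). We have also not determined the optimal form of Theorem 3 as $\tau\downarrow1$.

---

# Supplementary Material

For an irreducible chain and $W>0$, we use the resolvent
$$R_W=(I+WL)^{-1}=\frac1{1+W}\sum_{j\ge0}\Big(\frac W{1+W}\Big)^jP^j.$$
It is a Markov kernel that preserves $\xi$, and hence a contraction of $L^2(\xi)$. It satisfies $I-R_W=WLR_W=WR_WL$.

## A Proof of Lemma 1

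Let $w=\max(h,h')$. On $B$ we have $w=h$ and $Pw\ge Ph$, so $Lw\le Lh$. Off $B$ we have $w=h'$ and $P'w\ge P'h'$, so $L'w\le L'h'$. Hence
$$L^{\pi_B}w\le\mathbf 1_BLh+\mathbf 1_{B^c}L'h'.$$
The left side has mean zero under $\xi_B$. ∎

## B Proof of Lemma 2

Let $G=\{h>k\}$.

### B.1 Statement (i)

Put $E=\{h\ge k+\lambda K\}$ and $e=\xi'(E)$. By the definition of $K$, there is $\phi$ with
$$L'\phi=\mathbf 1_E-e,\qquad0\le\phi\le K.\tag{3}$$

Let $h'=k+\lambda\phi$ and $B=\{h>h'\}\cup E$. Since $k\le h'\le k+\lambda K$, the set $B$ is admissible in Lemma 1, and $E\subseteq B\subseteq G$. Off $B$ we have $L'h'=-\lambda e$. Lemma 1 gives
$$1\ge\xi_B(B)\ge\lambda e\,\xi_B(B^c)\ge\lambda e\,\xi_B(h\le k).$$
The claim follows from $\xi_A\le\tau\xi_B$.

### B.2 Statement (ii)

Now put $E=\{h\ge k+(2+\lambda)K\}$ and $e=\xi'(E)$, and take $\phi$ as in (3). Let $g=\xi'(G)\le1/2$ and $f=(\mathbf 1_G-g)/(1-g)$. Since $\xi'f=0$ and $\operatorname{sp}(f)\le2$, there is $\psi$ with $L'\psi=f$ and $0\le\psi\le2K$.

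Let $h'=k+\psi+\lambda\phi$ and $B=\{h>h'\}\cup E$. Again $B$ is admissible and $E\subseteq B\subseteq G$. On $B$ we have $Lh\le1=f$, and off $B$ we have $L'h'=f-\lambda e$. Lemma 1 and $\xi_B(G)\le1/2$ give
$$\frac{\lambda e}2\le\lambda e\,\xi_B(B^c)\le\xi_Bf=\frac{\xi_B(G)-g}{1-g}\le2(\tau-1)g.\qquad∎$$

## C Proof of Lemma 3

Norms and inner products are in $L^2(\xi)$. Let $W=t_{\rm rel}/1152$ and $R=R_W$.

**A nearly invariant set.** Choose $h$ with $\xi h=0$, $\|h\|=1$ and $\|Lh\|=1/t_{\rm rel}$. Then
$$\langle h,(I-R)h\rangle=W\langle h,RLh\rangle\le1/1152.$$
So the reversible kernel $(R+R^*)/2$ has spectral gap $\gamma\le1/1152$. Cheeger's inequality (Levin and Peres, 2017, Chapter 13) states that its bottleneck ratio is at most $\sqrt{2\gamma}\le1/24$. Hence there is a set $A$ with $0<\beta:=\xi(A)\le1/2$ and $\langle\mathbf 1_A,(I-R)\mathbf 1_A\rangle\le\beta/24$.

Let $u=R\mathbf 1_A$, which takes values in $[0,1]$. From $\xi u=\beta$ and $WLu=\mathbf 1_A-u$ we obtain
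$$\xi\big(\mathbf 1_A(1-u)\big)=\xi(\mathbf 1_{A^c}u)\le\beta/24,\qquad-\mathbf 1_{A^c}u\le WLu\le1.\tag{4}$$

**The two sets.** Let $E=\{u\ge2/3\}$. By (4) and Markov's inequality, $\xi(E)\ge7\beta/8$.

Put $n=\lfloor W/\beta\rfloor$ and start the chain from $\xi$. Dynkin's formula, (4) and stationarity give
$$\tfrac23\,\mathbb P(X_0\notin A,\ T_E\le n)\le\mathbb E\big[\mathbf 1_{A^c}(X_0)\,u(X_{T_E\wedge n})\big]\le\Big(1+\frac nW\Big)\frac\beta{24}\le\frac1{16}.$$
The probability on the left is thus at most $3/32$. Define
$$F=\{s\notin A:\ u(s)\le1/3,\ \mathbb P_s(T_E\le n)\le1/2\}.$$
Two applications of Markov's inequality give $\xi(F)\ge\frac12-\frac1{16}-\frac3{16}=\frac14$.

**Hitting times.** For $s\in F$ we have $\mathbb E_sT_E\ge(n+1)/2\ge W/(2\beta)$, so $\xi(E)\mathbb E_sT_E\ge7W/16$.

For $s\in E$, Dynkin's formula and (4) give $\frac13\le u(s)-\mathbb E_su(X_{T_F})\le\mathbb E_sT_F/W$, so $\xi(F)\mathbb E_sT_F\ge W/12$.

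The sets $E$ and $F$ are disjoint. For arbitrary $s$, the strong Markov property at $T_{E\cup F}$ now yields
$$\xi(E)\mathbb E_sT_E+\xi(F)\mathbb E_sT_F\ge\frac W{12}\big(\mathbb P_s(T_F<T_E)+\mathbb P_s(T_E<T_F)\big)=\frac W{12}.\qquad∎$$

## D Proofs of Lemma 4 and Theorem 1

### D.1 Lemma 4

Let $h(s)=\mathbb E_sT_E$. Then $Lh\le1$ and $\{h\le0\}=E$. Let $D=\{h\ge\Delta\}$, so that $\xi'(D)>1/3$.

Lemma 2(i) with $k=0$, $A=\mathcal S$ and $\lambda=\Delta/t_{\rm sp}(\pi')$ gives $\xi(E)\Delta\le3\tau\,t_{\rm sp}(\pi')$. It remains to prove the bound in terms of $t=t_{\rm rel}(\pi')$. Norms below are in $L^2(\xi')$.

**The Green operator.** For $f\ge0$ define $\mathcal Gf(s)=\mathbb E'_s\sum_{j<T_D}f(X_j)$. We claim that
$$\|\mathcal Gf\|\le240\,t\,\|f\|.\tag{5}$$

The function $\phi=\mathcal Gf$ is nonnegative and vanishes on $D$. It satisfies $L'\phi\le f$, with equality off $D$. With $R=(I+24tL')^{-1}$,
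$$0\le\phi=R(\phi+24tL'\phi)\le R\phi+24tRf.$$
By Cauchy–Schwarz, $\xi'\phi\le\sqrt{2/3}\,\|\phi\|$. By the definition of $t$,
$$\|R\phi-\xi'\phi\|\le t\|L'R\phi\|=\|\phi-R\phi\|/24\le\|\phi\|/12.$$
Since $\sqrt{2/3}+1/12<9/10$, we get $\|\phi\|\le\frac9{10}\|\phi\|+24t\|f\|$. This proves (5).

**A large subset of $E$ with bounded potential.** For $A\subseteq E$, let $A^\circ=\{s\in A:\mathcal G\mathbf 1_A(s)\le480t\}$. By (5), $\xi'(\mathbf 1_A\mathcal G\mathbf 1_A)\le240t\,\xi'(A)$, so $\xi'(A\setminus A^\circ)\le\xi'(A)/2$. The strong Markov property at the first visit to $A^\circ$ shows that $\mathcal G\mathbf 1_{A^\circ}\le480t$ on all of $\mathcal S$.

Set $A_0=E$, $A_{j+1}=A_j\setminus A_j^\circ$ and $m=\lceil\log_2(2\tau^2)\rceil$. Then
$$\xi(A_m)\le\tau2^{-m}\xi'(E)\le\tau^22^{-m}\xi(E)\le\xi(E)/2.$$
Hence $E_0=E\setminus A_m$ satisfies $\xi(E_0)\ge\xi(E)/2$ and $\mathcal G\mathbf 1_{E_0}\le M:=480tm$.

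**The hybrid.** Let $h'=\Delta(1-\mathcal G\mathbf 1_{E_0}/M)$, which takes values in $[0,\Delta]$. The set $B=\{h>h'\}\cup D$ is admissible in Lemma 1 and is disjoint from $E$. Off $B$ we have $L'h'=-(\Delta/M)\mathbf 1_{E_0}$. Lemma 1 gives $(\Delta/M)\,\xi_B(E_0)\le1$. Therefore
$$\xi(E)\Delta\le2\tau\,\xi_B(E_0)\Delta\le2\tau M\le C\tau\log(2\tau)\,t.\qquad∎$$

### D.2 Theorem 1

Let $V$ be the right side of the bound in Lemma 4, and take $E,F$ from Lemma 3 applied to $\pi$. By Lemma 4 with $\Delta=2V/\xi(E)$, the set $\{s:\xi(E)\mathbb E_sT_E\ge2V\}$ has $\xi'$-mass at most $1/3$. The same holds for $F$. Some state lies outside both exceptional sets, and at that state Lemma 3 gives $c\,t_{\rm rel}(\pi)\le4V$. ∎

## E Proof of Theorem 2

Let $\operatorname{sp}(Lh)\le1$. Since $\xi Lh=0$, we have $|Lh|\le1$, so Lemma 2 applies to both $h$ and $-h$. Add a constant to $h$ so that $0$ is a median of $h$ under $\xi'$. Write $K=t_{\rm sp}(\pi')$ and $\theta=(\tau-1)/(2\tau)$.

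Apply Lemma 2(i) to $-h$ with $k=-4\tau K$ and $\lambda=4\tau$. Since $\xi'(h\le0)\ge1/2$,
$$\xi_A(h\ge4\tau K)\le1/2\qquad\text{for all }A\subseteq\mathcal S.$$

So Lemma 2(ii) applies at every level $k_j=(4+10j)\tau K$, $j\ge0$. With $\lambda=8\tau$ it gives $\xi'(h>k_{j+1})\le\theta\,\xi'(h>k_j)$, and hence $\xi'(h>k_j)\le\theta^j/2$.

For $j=\lceil\Lambda/\log(1/\theta)\rceil$, this is less than the $\xi'$-mass of any state. Therefore
$$\max h\le k_j\le\tau K\big(14+10\Lambda/\log(1/\theta)\big).$$
The same bound holds for $-h$, and adding the two proves the theorem. ∎

## F Proofs of Lemma 5 and Theorem 3

Fix a starting state $s$. Let $\mu_n=P^n(s,\cdot)$ and $\mathcal E_n=D_{KL}(\mu_n\|\xi)$. The sequence $\mathcal E_n$ is nonnegative and nonincreasing, and $\mathcal E_0=\log(1/\xi(s))$. Put
$$W=\lceil4t_{\rm rel}\rceil,\qquad\bar P=\frac1W\sum_{j=0}^{W-1}P^j,\qquad\bar\mu_n=\mu_n\bar P.$$

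**Averaging lowers the entropy.** Since $L\bar P=(I-P^W)/W$, every $\phi$ satisfies $\|\bar P\phi-\xi\phi\|\le\frac12\|\phi-\xi\phi\|$ in $L^2(\xi)$.

Take $\phi=\sqrt{\bar\mu_n/\xi}$ and $b=\xi\phi$. Then $\xi\big((\bar P\phi)^2\big)\le1-\frac34(1-b^2)$. Also,
$$\|\bar\mu_n-\xi\|_{TV}\le\tfrac12\|\phi-1\|\,\|\phi+1\|=\sqrt{1-b^2}.$$
Two applications of Jensen's inequality give
$$\begin{aligned}D_{KL}(\bar\mu_n\|\xi)=\mu_n\bar P(\log\phi^2)&\le\mu_n\log\big((\bar P\phi)^2\big)\le\mathcal E_n+\log\xi\big((\bar P\phi)^2\big)\\&\le\mathcal E_n-\tfrac34\|\bar\mu_n-\xi\|_{TV}^2.\end{aligned}\tag{6}$$

**Nearby times have nearby laws.** We claim that for $1\le r\le N$,
$$D_{KL}(\mu_{N-r}\|\mu_N)\le r^2/N.\tag{7}$$
By laziness, $P=(I+Q)/2$ for a Markov kernel $Q$. Thus $\mu_N$ is the law of the $Q$-chain after $\mathrm{Bin}(N,\frac12)$ steps. By data processing, it suffices to bound the divergence between the two binomial laws. Their likelihood ratio at $k$ is
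$$\prod_{i=0}^{r-1}\frac{2(N-k-i)}{N-i}.$$
For $k\sim\mathrm{Bin}(N-r,\frac12)$, the $i$th factor has mean $1+\frac{r-i}{N-i}\le1+\frac rN$. Jensen's inequality, applied to the logarithm of each factor, proves (7).

**Descent.** Let $n\ge200W^2$ and $J=\frac1W\sum_{j<W}D_{KL}(\mu_{n+j}\|\bar\mu_n)\ge0$. For every distribution $\nu$,
$$\frac1W\sum_{j<W}D_{KL}(\mu_{n+j}\|\nu)=J+D_{KL}(\bar\mu_n\|\nu).\tag{8}$$

Take $\nu=\mu_{n+W}$. By (7), both terms on the right of (8) are at most $1/200$. Pinsker's inequality then gives $\|\bar\mu_n-\mu_{n+W}\|_{TV}\le1/20$.

Suppose $\|\mu_{n+W}-\xi\|_{TV}>1/4$. Then $\|\bar\mu_n-\xi\|_{TV}>1/5$. Taking $\nu=\xi$ in (8), and using monotonicity and (6), we get
$$\mathcal E_{n+W}\le\frac1{200}+\mathcal E_n-\frac3{100}=\mathcal E_n-\frac1{40}.$$
This can happen in at most $40\mathcal E_0$ consecutive blocks of length $W$. Since the distance to stationarity is nonincreasing,
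$$t_{\rm mix}\le200W^2+W\Big(1+40\log\frac1{\min_s\xi(s)}\Big).$$
As $W\le6t_{\rm rel}$, Lemma 5 follows.

For Theorem 3, the second bound of Theorem 1 and (1) give $t_{\rm rel}(\pi)\le C\tau t$. Substitute this in Lemma 5. ∎

## G Proof of Theorem 4

### G.1 Statement (i)

Zurek and Chen (2024) prove the following for weakly communicating MDPs with known rewards in $[0,1]$. Given $H\ge\max\{1,\operatorname{sp}(v^*)\}$, one can find an $\epsilon$-optimal policy with probability $1-\delta$ from $\widetilde O(H|\mathcal S||\mathcal A|/\epsilon^2)$ samples. The hidden factors are logarithmic in $H,|\mathcal S|,|\mathcal A|,1/\epsilon,1/\delta$. Take $H$ from (2).

### G.2 Statement (ii)

**The instance.** Let $m=|\mathcal S|-1$, $k=|\mathcal A|-1\ge8$, $\kappa=\tau t/12\ge t$ and $\gamma=36\epsilon\le1$. There is a hub with reward $0$, and there are $m$ leaves with reward $1$.

Under every action, the hub moves to a uniform leaf with probability $1/\kappa$ and otherwise stays. A leaf $s$ either stays or returns to the hub. One known action returns with probability $2/t$. The other $k$ actions return with probability $1/\kappa$, except for a hidden action $a_s$, which returns with probability $1/((1+\gamma)\kappa)$. The $a_s$ are independent and uniform.

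Under any policy, the mean sojourn $\sigma_s$ at leaf $s$ lies in $[t/2,2\kappa]$. With $\bar\sigma$ the average of the $\sigma_s$,
$$\xi(\mathrm{hub})=\frac\kappa{\kappa+\bar\sigma}\in\Big[\frac13,1\Big],\qquad m\,\xi(s)=\frac{\sigma_s}{\kappa+\bar\sigma}\in\Big[\frac2\tau,2\Big].$$
So Assumption 1 holds and $\Lambda\le\log(\tau|\mathcal S|)$. Under the known action, every state moves to the hub with probability at least $2/t$. Since $(1-2/t)^t<1/4$, that policy mixes in $t$ steps.

**Reduction to identification.** Let $\hat\pi$ be the output, let $p_s=\hat\pi(a_s|s)$, and let $\bar p$ be the average of the $p_s$. Convexity of $1/x$ gives $\sigma_s\le(1+\gamma p_s)\kappa$. The average reward $\bar\sigma/(\kappa+\bar\sigma)$ has derivative at least $1/(9\kappa)$ in $\bar\sigma$ on $[0,2\kappa]$. So the loss is at least $4\epsilon(1-\bar p)$. Success forces $\bar p\ge3/4$, and hence $\mathbb E\bar p\ge1/2$.

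Let $N$ be the budget, $N_s$ the number of queries at $s$, and $n=8N/m$. At most $m/8$ leaves have $N_s>n$. So some leaf $s$ satisfies $\mathbb E[p_s\mathbf 1\{N_s\le n\}]\ge3/8$.

**Information bound.** Fix the other hidden actions so that this inequality holds conditionally. Stop the algorithm just before it exceeds $n$ queries at $s$. Let $\mathbb P_a$ be the law of the stopped run when $a_s=a$, and $\mathbb P_0$ its law when $s$ has no hidden action.

Bounding KL divergence by $\chi^2$ divergence, each query of $(s,a)$ contributes at most $2\gamma^2/\kappa$ to $D_{KL}(\mathbb P_0\|\mathbb P_a)$. Hence $\sum_aD_{KL}(\mathbb P_0\|\mathbb P_a)\le2n\gamma^2/\kappa$.

The variables $Z_a=\hat\pi(a|s)\mathbf 1\{N_s\le n\}$ are functions of the stopped run, and they sum to at most $1$. The inequalities of Pinsker and Jensen give
$$\frac38\le\frac1k\sum_a\mathbb E_aZ_a\le\frac1k+\sqrt{\frac{n\gamma^2}{k\kappa}}.$$
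Therefore $N\ge mk\kappa/(128\gamma^2)$. ∎

## H Proof of Theorem 5

Each MDP has a *slow* and a *fast* action. The policy $\pi$ always plays slow, and $\pi'$ always plays fast. We compute a stationary probability as the mean number of visits in a regeneration cycle, divided by the mean cycle length.

### H.1 Statement (i)

Let $\ell=\lfloor\log_2(\tau/2)\rfloor\ge2$ and $w=2^\ell$. The states are $0,1,\dots,\ell$.

- From $1\le i<\ell$, both actions move to $i+1$.
- From $0$, fast moves to each $i\ge1$ with probability $2^{i-1}/(\ell w)$, and slow moves to $1$ with probability $1/(\ell w)$. Otherwise the chain stays at $0$.
- From $\ell$, fast moves to $0$. Slow moves to $0$ with probability $1/w$, and to $1$ otherwise.

**Stationary ratio.** Under any policy, the mean sojourn at $0$ is $\ell\alpha$ for some $\alpha\in[1,w]$. The mean number of visits to $\ell$ in an excursion from $0$ is some $b\in[1,w]$. An excursion starts at $1$ with probability $\alpha/w$. So it visits each $i\ge1$ between $b-1+\alpha/w$ and $b$ times on average.

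The mean cycle length thus lies in $[\ell(\alpha+b-1),\ell(\alpha+b)]$. Using $b-1+\alpha/w\ge(\alpha+b-1)/w$, we find that $\xi(0)$ and every $\ell\,\xi(i)$, $i\ge1$, lie in $[1/(2w),1]$. Since $2w\le\tau$, Assumption 1 holds.

**The fast policy.** For $i\ge1$ we have $\xi'(i)=\xi'(0)(2^i-1)/(\ell w)$. The time reversal $Q$ of $P'$ therefore has $Q(i,0)=2^{i-1}/(2^i-1)\ge1/2$. Also $Q(0,0)\ge1-1/\ell\ge1/2$.

Let $\Pi f=\xi'f$. Then $Q^j-\Pi$ has norm at most $2^{1-j}$ on $L^\infty$ and at most $2$ on $L^1(\xi')$. By interpolation and duality, $P'^j-\Pi$ has norm at most $2^{1-j/2}$ on $L^2(\xi')$. Since $h-\xi'h=\sum_{j\ge0}(P'^j-\Pi)L'h$, we get $t_{\rm rel}(\pi')\le7$.

**The slow policy.** Let $h(0)=0$ and $h(i)=\ell w-i+1$ for $i\ge1$. Then $Lh(0)=-1$ and $Lh(i)=1$, which also shows $\xi(0)=1/2$. Hence
$$t_{\rm rel}(\pi)\ge\xi|h-\xi h|\ge2\xi(0)\cdot\xi h\ge\ell(w-1)/2\ge c\,\tau\log\tau.$$

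### H.2 Statement (ii)

Let $N=|\mathcal S|$ and $\theta=(\tau-1)/(2\tau)$, and set
$$d=\Big\lceil\frac{\sqrt\tau}{\sqrt\tau-1}\Big\rceil,\qquad q=\frac d{d-1},\qquad\kappa=\frac\tau{q^2},\qquad\ell=\Big\lfloor\frac{\log N}{2\log d}\Big\rfloor.$$
Then $2\le d\le\theta^{-1}+1\le\theta^{-2}$. Also $q\le\min\{2,\sqrt\tau\}$, so $\kappa\ge\max\{1,\tau/4\}$.

If $\ell=0$, then $4<N<d^2$, which forces $\tau<4$ and $\log N\le4\log(1/\theta)$. The claimed factor is then at most $20c$, and the MDP with uniform transitions suffices. So assume $\ell\ge1$. In that case $\ell\ge\log N/(8\log(1/\theta))$.

**The instance.** Arrange $n=(d^\ell-1)/(d-1)$ of the states as a complete $d$-ary tree with $\ell$ levels. Since $d^\ell\le\sqrt N$ and $N\ge4\tau$,
$$\frac{n\sqrt\tau}N\le\frac1{2(d-1)}.\tag{9}$$
Let $\nu$ give mass $1/(\sqrt\kappa N)$ to each tree state and share the rest equally among the other states. By (9), each of the others has mass in $[1/N,q/N]$.

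A *reset* draws the next state from $\nu$. The fast action always resets, and so does the slow action outside the tree. In the tree, slow stays in place with probability $1-1/\kappa$. Otherwise it moves to a uniform child, or resets if the state is a leaf.

**Stationary ratio.** Consider a cycle between two resets under any policy. A given tree state is reached with probability at most $\sum_{j\ge0}d^{-j}/(\sqrt\kappa N)=q/(\sqrt\kappa N)$. Its mean number of visits therefore lies in $[1/(\sqrt\kappa N),\,q\sqrt\kappa/N]$. A state $s$ outside the tree has mean number of visits $\nu(s)$.

By (9), the mean time spent in the tree is at most $q-1\le1$. So the mean cycle length lies in $[1,q]$. For every state, $N$ times its stationary probability then lies in $[1/(q\sqrt\kappa),q\sqrt\kappa]$. Since $q\sqrt\kappa=\sqrt\tau$, this is (U).

**Spans.** We have $L'h=h-\nu h$, so $t_{\rm sp}(\pi')=1$.

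Let $h(s)$ be the mean time that $\pi$, started at $s$, spends in the tree before the next reset. It equals $\ell\kappa$ at the root and $0$ outside the tree, and $\nu h\le1$. The value of $Lh$ is $1$ at internal tree states, $1-\nu h/\kappa$ at leaves, and $-\nu h$ outside the tree. Hence $t_{\rm sp}(\pi)\ge\ell\kappa/2$, which proves the claim.

### H.3 Statement (iii)

Take the MDP of H.2. For $\tau\ge4$ it has $d=2$, $\kappa=\tau/4$ and $\ell\ge c\log N$. Replace every kernel $P$ by $I+(P-I)/(2t)$. All policies become lazy and keep their stationary distributions. Since $(1-\frac1{2t})^{3t}<1/4$, we have $t_{\rm mix}(\pi')\le3t$.

Started at the root, $\pi$ needs $\ell$ moves to leave the tree. Each move occurs with probability $1/(2t\kappa)$ per step. By Markov's inequality, at any time less than $t\kappa\ell/2$ the chain is still in the tree with probability greater than $3/4$. By (U) and (9), the tree has stationary mass at most $1/2$. So $t_{\rm mix}(\pi)\ge t\kappa\ell/2$.

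### H.4 Statement (iv)

**A base MDP.** Let $n=\lfloor\tau/64\rfloor\ge2$, with states $1,\dots,n$. Slow moves from $s<n$ to $s+1$, and from $n$ to $1$. Fast moves from $s$ to each $y>s$ with probability
$$p(s,y)=\frac s{4\sqrt n\,y^{3/2}},$$
and to $1$ otherwise. Comparing sums with integrals gives $\sum_{y>s}p(s,y)\le1/2$ and $\sum_{y>s}y\,p(s,y)\le s/2$.

We claim that the stationary distribution $\zeta$ of any policy satisfies
$$\frac1{8ny}\le\zeta(y)\le\frac2y.\tag{10}$$
An excursion from $1$ is increasing until it returns. Let $m\in[1,n]$ be its mean length and $v(y)$ the probability that it visits $y$. Then $\zeta(y)=v(y)/m$.

For the upper bound, record the position as $0$ upon return. Each step raises the position by at most $1$ in expectation. Stopping at the visit to $y$ or at the return gives $y\,v(y)\le1+m\le2m$.

The lower bound is clear for $y=1$. For $y\ge2$, split the excursion into two parts.

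- *Time at positions at least $y$.* From any $s<y$ and under either action, the probability of moving into $[y,n]$ is at most $3y$ times the probability of moving to $y$. This holds because $\sum_{z\ge y}z^{-3/2}\le3y^{-1/2}$. So the excursion enters $[y,n]$ with probability at most $3y\,v(y)$, and spends mean time at most $3ny\,v(y)$ there.
- *Time at positions below $y$.* This is at most the last position $\sigma<y$ that is visited. If slow is played at $\sigma$, then $y$ is visited, and this case contributes at most $y\,v(y)$. Otherwise $\sigma\le\Sigma$, where $\Sigma$ is the sum of the positions below $y$ at which fast is played. The formula for $p$ gives $v(y)\ge\mathbb E\Sigma/(4\sqrt n\,y^{3/2})$, so $\mathbb E\Sigma\le4ny\,v(y)$.

Adding these contributions gives $m\le8ny\,v(y)$, which proves (10).

**Subdivision.** Replace each $y$ by a deterministic path $(y,1)\to\dots\to(y,t)$. At $(y,t)$, the base transition selects the next block $y'$. Slow enters it at $(y',1)$. Fast enters it at $(y',1)$ with probability $1/2$, and at a uniform position otherwise.

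A passage through a block visits each of its states with probability at least $1/2$, and has mean length in $[t/2,t]$. So the stationary probability of $(y,i)$ is within a factor $2$ of $\zeta(y)/t$. By (10), Assumption 1 holds with ratio $64n\le\tau$, and $\Lambda\le\log(16n^2t)$.

**Mixing times.** Under $\pi'$, fix any starting state, any target $(1,j)$, and any number of moves $k\in[t,4t]$. The target is reached at move $k$ if the first block transition lands at the appropriate position of block $1$, and all later block transitions land at $(1,1)$. The first event has probability at least $1/(4t)$. There are at most four later transitions, and each succeeds with probability at least $1/4$. Hence $P'^k(\cdot,(1,j))\ge4^{-5}/t$.

Finally, make the MDP lazy. In $4t$ lazy steps, the number of moves lies in $[t,4t]$ with probability at least $1/2$. So every row of the $4t$-step kernel of $\pi'$ dominates $4^{-5}/2$ times the uniform distribution on block $1$. This gives $t_{\rm mix}(\pi')\le Ct$.

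The policy $\pi$ is the lazy directed walk on a cycle of length $nt$. Its displacement after $k$ steps has variance $k/4$, and its stationary distribution is uniform. Chebyshev's inequality gives $t_{\rm mix}(\pi)\ge c(nt)^2$, which is of order $\tau^2t^2$. ∎
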